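\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\G{\mathbb G}
\def\D{\mathbb D}\def\S{\mathbb S}
\def\Gc{\mathcal G}\def\Kc{\mathcal K}\def\Lc{\mathcal L}\def\Hc{\mathcal H}
\def\Pc{\mathcal P}\def\Uc{\mathcal U}\def\Cc{\mathcal C}\def\Vc{\mathcal V}
\def\eps{\varepsilon}\def\ind{\mathbf 1}\def\w{\mathrm w}

\title{Portfolio Utility Maximization with Short-Lived Information:\\ the Regular Limits in a L\'evy Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
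We study what remains of inside information when its look-ahead tends to zero. The returns form a multidimensional L\'evy process with bounded jumps, and positions lie in a compact set. The information is local in time and periodic in law, and the insider's gains are assumed to stay tight and uniformly integrable. We first prove that, along subsequences, the values of all portfolio problems with a bounded continuous criterion converge. In the limit market, the L\'evy triplet is disintegrated into pieces that are traded separately. For exponential utility and bounded claims, the limit is given by a BSDE with jumps. We then determine exactly which disintegrations occur. In dimension one with a Brownian part, the values determine the disintegration. We finally show that the jump signal model of Bank and K\"orber, with bounded positions, is such a limit. When the jumps have finite variation, the limits of decreasing information flows are exactly the jump signals, possibly randomized.
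\end{abstract}

\tableofcontents

\section{Introduction}

Two kinds of models measure the advantage of hearing about a price move before it happens. In the first, which goes back to Pikovsky and Karatzas \cite{PK} and Amendinger \textit{et al.} \cite{AIS}, the investor trades in an enlarged filtration. Information running some time ahead of the market is studied in this way by Neufcourt and Protter \cite{NP} and, with price impact, by Bank and Dolinsky \cite{BD}. These models describe literally what the investor knows. They are hard to solve, because the state must include the part of the future already seen.

In the second kind, the look-ahead is zero by construction. The investor is warned at the instant of a jump and may change her position for that instant. This approach, based on Meyer $\sigma$-fields, was proposed by Bank and Besslich \cite{BB} and applied to Merton's problem by Bank and K\"orber \cite{BK}. Bank and Sedrakjan \cite{BS} treat several agents. Abbas Turki, Dro and Kharroubi \cite{ADK} solve the exponential utility problem with bounded positions and a bounded claim by a BSDE with jumps, and use it to quantify the gain from a signal. Dro \cite{Dro} extends this to several assets.

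These works take the signal model as given, which leaves two questions. Is a jump signal the limit of true foresight as the look-ahead vanishes? And which other limits exist? The second question matters because a jump signal says nothing about the Brownian part of the price. The stability theorem of Kardaras \cite{Kar} under changes of information does not answer them: it requires continuous prices and one filtration, containing all the others, in which prices are semimartingales.

\vspace{2mm}

We answer both questions in the following setting, which contains the market of \cite{ADK}. The returns form a L\'evy process with bounded jumps, and positions lie in a compact set. Time is cut into cells of length $\delta$. During a cell, the insider receives an arbitrary flow of signals on this cell and its two neighbours, produced by the same rule in every cell. We let $\delta\to0$ and assume that the gains of bounded strategies remain tight and uniformly integrable. We call such a sequence of insiders \emph{regular}. Regularity is automatic when the returns have finite variation. In general it cannot be dropped.

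The limits are described by one object, a \emph{disintegration} of the L\'evy triplet as an integral of other triplets. It represents the return process as a superposition of independent pieces, and the investor chooses a separate position in each piece. Every regular sequence has a subsequence along which the values converge to those of such a market, simultaneously for all bounded criteria that are continuous in the wealth path (Theorem \ref{th:conv}). No concavity is needed. The same holds for exponential utility with a bounded claim, and the limit is then given by a BSDE with an explicit driver (Theorem \ref{th:exp}).

We next identify the limits. A disintegration occurs if and only if it does not split the drift of the portfolios whose return has finite variation (Theorem \ref{th:range}). In particular, all disintegrations occur when the covariance matrix is invertible. In dimension one with a Brownian part, distinct disintegrations give distinct values (Theorem \ref{th:uniq}). The disintegration thus plays the role that the triplet plays in the L\'evy--Khintchine theory.

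We finally locate jump signals in this family. An insider who receives the signal of \cite{BK,ADK} a time $\delta$ in advance has, in the limit, the value of the signal model with the same position limits (Proposition \ref{pr:look}). When the jumps have finite variation, the limits of \emph{decreasing} regular sequences are exactly the jump signals, provided that the signal may be a random label of the jump (Theorem \ref{th:mono}). Without monotonicity other limits appear, including valuable signals on the Brownian motion. Unbounded positions and information with a long memory are not treated.

\vspace{2mm}

Several tools are borrowed. Encoding information by a measure with prescribed barycenter follows Blackwell's standard measure \cite{Bla}. Averaged Hamiltonians are classical for control problems with a fast factor, see Kushner \cite{Kus} and Bardi \textit{et al.} \cite{BCM}. Random measures like ours appear for randomized controls in Bender and Thuan \cite{BT}. We also use Nisio's semigroup \cite{Nis,DKN}, Krylov's mollification \cite{Kry}, and the reduction of exponential utility to a Lipschitz BSDE as in Lim and Quenez \cite{LQ}. Two difficulties are specific to our problem. The insider's characteristics may be singular in time and need not obey a law of large numbers, since they can concentrate on the jumps they announce. Moreover, the law of the prices is fixed, so each limit must be produced by information alone.

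The market is described in Section \ref{s2}, and the strategies in Section \ref{s3}. Section \ref{s4} proves the convergence of the values, and Section \ref{s5} identifies the limits. Two examples are given in Section \ref{s6}, and criteria for regularity in the Appendix.

\section{Market model}\label{s2}
\subsection{Probabilistic settings}

Let $L$ be an $\R^d$-valued L\'evy process
\[
L_t=\kappa t+W_t+\int_0^t\int_E e\,\tilde N(ds,de).
\]
Here $W$ is a Brownian motion with a possibly singular covariance matrix $\Sigma$, and $E$ is a closed ball centered at $0$. The jump measure $N$ has intensity $dt\,\nu(de)$, with $\nu(\{0\})=0$ and $\int|e|^2\nu(de)<\infty$. For $r\in(0,1]$ we set
\[
L^r_t=L_t-\sum_{s\le t}\Delta L_s\ind_{|\Delta L_s|>r},\qquad \omega(r)=\int_{|e|\le r}|e|^2\nu(de).
\]

We fix $T>0$. We write $\D$ for the real c\`adl\`ag paths on $[0,T]$ with the Skorokhod $J_1$ topology, and $\w$, $\w'$ for the uniform and Skorokhod moduli of continuity \cite{Bil}. On an interval of length at most $h$, the oscillation of $x\in\D$ is at most $2\w'(x,h)$ plus its largest jump there.

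Stochastic integrals are written $H\bullet L$, and we refer to \cite{JS} for semimartingale characteristics. We use two classical facts. First, a semimartingale remains one in any smaller filtration to which it is adapted (Stricker's theorem), and integrals of bounded processes predictable for both filtrations agree. Second, the compensator $C^p$ of an increasing process $C$ satisfies
\begin{equation}\label{eq:comp}
\E[(C^p_t-C^p_s)^2]\le4\,\E[(C_t-C_s)^2].
\end{equation}

\subsection{The financial market}

The interest rate is zero and $L$ is the vector of cumulative returns. The amounts invested must lie in a compact set $\Kc\subset\R^d$ containing $0$.

The market of \cite{ADK} is obtained with $d=2$ and $\Kc=[-\underline\pi,\overline\pi]\times\{0\}$. The first coordinate is the return of the stock. The second is not traded: it jumps by $e|e|/(1+e^2)$ at each mark $e\in\R$, so that $L$ generates the whole filtration. The jumps of this process have finite variation.

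\section{Investment strategies and related wealth}\label{s3}
\subsection{Strategies with short-lived information}

For $\delta\in(0,T]$, the \emph{cells} are the intervals $I_k=(k\delta,(k+1)\delta]$. All filtrations satisfy the usual conditions and make $L$ adapted. Different filtrations may live on different probability spaces.

\begin{Definition}
A filtration $\G=(\Gc_t)_{t\ge0}$ is \emph{$\delta$-local} if there are i.i.d.\ random elements $(\xi_k)_{k\in\mathbb Z}$, and a filtration $(\mathcal I_s)_{0\le s<\delta}$ on the space of their triples, such that for all $k\ge0$:
\begin{itemize}
\item[(i)] $(L_{k\delta+s}-L_{k\delta})_{s\le\delta}$ is a fixed measurable function of $\xi_k$;
\item[(ii)] $\Gc_{k\delta+s}=\sigma(\xi_j,\,j<k)\vee(\xi_{k-1},\xi_k,\xi_{k+1})^{-1}(\mathcal I_s)$ for $0\le s<\delta$, up to null sets.
\end{itemize}
\end{Definition}

The variable $\xi_k$ holds the returns of the $k$th cell and any noise used to blur the signals. The insider sees at most $2\delta$ ahead. By independence, the form (ii) is preserved by the usual augmentation.

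A strategy is a $\G$-predictable $\Kc$-valued process $\pi$. When $L$ is a $\G$-semimartingale, its gain is $X^\pi=\pi\bullet L$.

\begin{Definition}
A sequence of $\delta_n$-local filtrations $\G^n$, with $\delta_n\to0$, is \emph{regular} if $L$ is a semimartingale in each $\G^n$ and the family
\[
\{H\bullet L:\ n\ge1,\ H \text{ is } \G^n\text{-predictable},\ |H|\le1\}
\]
is tight in $\D$, with uniformly integrable values at time $T$.
\end{Definition}

In the market of \cite{ADK}, it is enough that $W$ has an information drift which is bounded in $L^2$. No condition on the information about jumps is then needed (Proposition \ref{pr:reg}).

Suppose that $L$ is a $\G$-semimartingale. Let $\nu^\G$ be the $\G$-compensator of $N$, and let $L=M+B$ and $L^r=M^r+B^r$ be the canonical decompositions. Then $B^r=B-\int_0^\cdot\int_{|e|>r}e\,\nu^\G(ds,de)$ and $|\Delta B^r|\le r$. We write $|B|$ for the variation process.

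\begin{Lemma}\label{le:mart}
There is a constant $C$, independent of $\G$ and $r$, such that for every predictable $H$ with $|H|\le1$ and every interval $I$ of length $h$,
\begin{equation}\label{eq:four}
\E\Big[\sup_{t\le T}|(H\bullet M)_t|^2\Big]\le C,\qquad \E\big[\operatorname{osc}_I(H\bullet M^r)^4\big]\le C\big(h^2+h\,\omega(r)\big).
\end{equation}
\end{Lemma}

\begin{proof}
We have $\operatorname{tr}\langle M\rangle_T\le T\operatorname{tr}\Sigma+\int_0^T\int|e|^2\nu^\G(ds,de)$. The mean of the right-hand side does not depend on $\G$, which gives the first bound. Next,
\[
|\Delta M^r_t|^2\le2|\Delta L^r_t|^2+2\int_{|e|\le r}|e|^2\nu^\G(\{t\},de),
\]
and $\E[(\sum_{t\in I}|\Delta L^r_t|^2)^2]\le h\omega(r)+h^2\omega(r)^2$. The second bound follows from \eqref{eq:comp} and the Burkholder--Davis--Gundy inequality.
\end{proof}

\subsection{Disintegrations of the L\'evy triplet}

Let $\Cc$ be the cone of triples $c=(\tau,\beta,\bar\rho)$, where $\tau\ge0$, $\beta\in\R^d$, and $\bar\rho$ is a finite positive measure on $E$. Measures carry the weak topology. We set
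\[
\rho(de)=|e|^{-2}\ind_{e\ne0}\,\bar\rho(de),\qquad |c|=\tau+|\beta|+\bar\rho(E).
\]
The element $c$ stands for the L\'evy process with mean $\beta$, Brownian covariance $\tau\Sigma$ and L\'evy measure $\rho$. Thus $L$ corresponds to $c_*=(1,\kappa,|e|^2\nu)$.

The sphere $\S=\{|c|=1\}$ is compact and metrizable. For $a\in\S$ we write $\tau(a)$, $\beta(a)$ and $\rho(a,de)$. Functions on $\S$ are extended to $\Cc$ by positive homogeneity.

\begin{Definition}
A \emph{disintegration} is a finite Borel measure $m$ on $\S$ such that $\int a\,m(da)=c_*$.
\end{Definition}

A disintegration is carried by $\S^\circ=\{a\in\S:\bar\rho(a,\{0\})=0\}$. Any measurable family $c(g)\in\Cc$ with $\int|c|\,d\mu<\infty$ and $\int c\,d\mu=c_*$ defines a disintegration by
\begin{equation}\label{eq:family}
\int\psi\,dm=\int\psi(c(g))\,\mu(dg).
\end{equation}

We now attach a disintegration to an insider. Define the clock
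\[
A_t=t+|B|_t+\int_0^t\int_E|e|^2\nu^\G(ds,de).
\]
As in \cite[II.2.9]{JS}, there is a predictable $\S$-valued process $(a_t)$ such that
\[
dt=\tau(a_t)dA_t,\qquad dB_t=\beta(a_t)dA_t,\qquad \nu^\G(dt,de)=\rho(a_t,de)dA_t .
\]
For a $\delta$-local filtration we set
\[
m_\G=\frac1\delta\,\E\int_{I_0}\ind_{\{a_t\in\,\cdot\,\}}\,dA_t .
\]
For a sequence $(\G^n)$ we write $A^n$, $a^n$ and $m_n$.

\begin{Lemma}\label{le:local}
(i) Let $\G$ be $\delta$-local and let $L$ be a $\G$-semimartingale. The characteristics of $L$ on $I_k$ are a function of $(\xi_{k-1},\xi_k,\xi_{k+1})$. Up to the time shift, their law does not depend on $k$. If $\E|B|_\delta<\infty$, then $m_\G$ is a disintegration.

(ii) If $(\G^n)$ is regular, then $(A^n_T)$ is uniformly integrable, $(m_n)$ is weakly relatively compact, and its limit points are disintegrations.
\end{Lemma}

\begin{proof}
(i) Let $\mathcal J_s=\sigma(\xi_{k-1})\vee(\xi_{k-1},\xi_k,\xi_{k+1})^{-1}(\mathcal I_s)$. On the cell, $\G$ is the enlargement of $(\mathcal J_s)$ by $\sigma(\xi_j,\,j\le k-2)$, which is independent of the triple. The increments of $L$ on the cell are therefore adapted to the augmentation of $(\mathcal J_s)$, and form a semimartingale there by Stricker's theorem. An independent enlargement does not change characteristics. These put no mass on the deterministic endpoint of the cell. This proves the first two claims. The last follows from $\E B_\delta=\kappa\delta$ and $\E\nu^\G(I_0,de)=\delta\nu(de)$.

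(ii) With $H=dB/d|B|$ we have $|B|_T=(H\bullet L)_T-(H\bullet M)_T$. Regularity, \eqref{eq:four} and \eqref{eq:comp} give the uniform integrability. Hence the masses $m_n(\S)$ are bounded. We conclude since $\S$ is compact and the barycenter is weakly continuous.
\end{proof}

\subsection{Portfolios in a disintegrated market}

Fix a disintegration $m$. Let $\mathbf W(dt,da)$ be an $\R^d$-valued white noise with covariance $\tau(a)\Sigma\,dt\,m(da)$. Let $\mathbf N(dt,da,de)$ be an independent Poisson measure with intensity $dt\,m(da)\rho(a,de)$. The return of the piece $a$ is
\[
\mathbf L(dt,da)=\beta(a)\,dt\,m(da)+\mathbf W(dt,da)+\int_Ee\,\tilde{\mathbf N}(dt,da,de).
\]
The total return $\mathbf L([0,t]\times\S)$ is a copy of $L$, and we denote it by $L_t$.

A strategy in the \emph{market $m$} is a $\Kc$-valued field $p_t(a)$, predictable for the filtration of $(\mathbf W,\mathbf N)$. Its gain is
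\[
X^p_t=\int_0^t\int_\S p_s(a)\cdot\mathbf L(ds,da).
\]
The jumps, the drift rate and the rate of the predictable bracket of $X^p$ are bounded uniformly in $p$. Hence $(X^p)_p$ is tight in $\D$ by Aldous' criterion, and
\begin{equation}\label{eq:expmom}
\sup_p\E\Big[\exp\Big(q\sup_{t\le T}|X^p_t|\Big)\Big]<\infty\quad\text{for all }q>0 .
\end{equation}

\section{Convergence of the utility maximization problem}\label{s4}
\subsection{The utility maximization problem}

A \emph{criterion} is a bounded function $\Phi$ on $\D^d\times\D$ which is Borel in the first variable and continuous in the second. We define
\[
V_\G(\Phi)=\sup_\pi\E[\Phi(L,X^\pi)],\qquad V_m(\Phi)=\sup_p\E[\Phi(L,X^p)],
\]
and use the same notation for other functionals. In this section $(\G^n)$ is regular and $m_n\to m$ weakly. We write $\Xi=(L,X)$ for the pair of returns and gains.

\subsection{Averaging of the characteristics}

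We first show that the state can be frozen over a few cells, even when time is measured by the insider's clock. For $u\in I_k$, let $\underline u=((k-3)\delta_n)^+$.

\begin{Lemma}\label{le:freeze}
For any strategies $\pi^n$, the processes $\Theta^n_u=1\wedge|\Xi^n_{u-}-\Xi^n_{\underline u}|$ satisfy $\E\int_0^T\Theta^n_u\,dA^n_u\to0$.
\end{Lemma}

\begin{proof}
We drop the index $n$ and intersect the cells with $[0,T]$. Summing \eqref{eq:four} over the cells gives, for $|H|\le1$,
\begin{equation}\label{eq:oscM}
\limsup_n\P\Big(\max_k\operatorname{osc}_{I_k}(H\bullet M^r)>\eps\Big)\le C\eps^{-4}\omega(r).
\end{equation}

\emph{Step 1.} Let $D^r$ be the largest variation of $B^r$ over a cell. We claim that
\begin{equation}\label{eq:oscB}
\lim_{r\to0}\limsup_n\P(D^r>\eps)=0\quad\text{for all }\eps>0 .
\end{equation}
Let $r\le\eps/8$ and $H=dB^r/d|B^r|$. With probability tending to one, no cell contains two jumps larger than $r$. Suppose that this holds and that $D^r>\eps$. Since $|\Delta B^r|\le r$, the variation of $B^r$ exceeds $3\eps/8$ on a subinterval of a cell which contains no jump larger than $r$. There, $H\bullet L$ has the same increments as $|B^r|+H\bullet M^r$.

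If the oscillations of $H\bullet M^r$ over cells are at most $\eps/8$, then $H\bullet L$ increases by at least $\eps/4$ on this subinterval, with jumps at most $\eps/8$. So $\w'(H\bullet L,\delta_n)\ge\eps/16$. By tightness, this event has vanishing probability. Now \eqref{eq:oscB} follows from \eqref{eq:oscM}.

\emph{Step 2.} Fix $\eps>0$. Consider the event that $(L^r,\pi\bullet L^r)$ oscillates by at most $\eps$ over any four consecutive cells. By \eqref{eq:oscM} and \eqref{eq:oscB}, its probability tends to one as $n\to\infty$ and then $r\to0$. On this event, $\Theta_u>\eps$ forces a jump larger than $r$ in $(\underline u,u)$. This has two consequences.
\begin{itemize}
\item[(a)] The number $J_n$ of cells meeting $\{\Theta>\eps\}$ is bounded in probability.
\item[(b)] For each $r'>0$, the probability that $\Theta_u>\eps$ at a time with $|\Delta L_u|>r'$ tends to zero.
\end{itemize}
For (b), note that two jumps larger than $r\wedge r'$ within $4\delta_n$ of each other have vanishing probability.

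\emph{Step 3.} For every $r$,
\[
\int_0^T\ind_{\Theta>\eps}\,dA\le J_n(\delta_n+D^r)+\int_0^T\!\int_{|e|\le r}|e|^2\nu^\G(du,de)+C\int_0^T\!\int_{|e|>r}\ind_{\Theta_u>\eps}\,\nu^\G(du,de).
\]
The second term has mean $T\omega(r)$. Since $\Theta$ is predictable, the mean of the third is unchanged when $\nu^\G$ is replaced by $N$. It then tends to zero by (b), as the number of jumps larger than $r$ has a fixed Poisson law. Let $n\to\infty$ and then $r\to0$. By (a) and \eqref{eq:oscB}, the left-hand side tends to zero in probability, hence in $L^1$ by Lemma \ref{le:local}. We conclude with $\Theta\le\eps+\ind_{\Theta>\eps}$.
\end{proof}

For $\varphi\in C^3_b(\R^{d+1})$ and $p\in\Kc$, let $\varphi_{x,p}(e)=\varphi(x+(e,p\cdot e))$ and
\begin{align*}
\Lc^{a,p}\varphi(x)={}&\beta(a)\cdot\nabla\varphi_{x,p}(0)+\tfrac12\tau(a)\operatorname{tr}\big(\Sigma\nabla^2\varphi_{x,p}(0)\big)\\
&+\int_E\big(\varphi_{x,p}(e)-\varphi_{x,p}(0)-e\cdot\nabla\varphi_{x,p}(0)\big)\rho(a,de).
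\end{align*}
This function is continuous in $p$. It is bounded and Lipschitz in $x$, uniformly in $(a,p)$. Let $\Uc$ be the set of $m$-a.e.\ continuous Borel maps $p:\S\to\Kc$, and set
\[
\Lc^p\varphi=\int\Lc^{a,p(a)}\varphi\;m(da)\quad(p\in\Uc),\qquad \Hc\varphi=\int\max_{p\in\Kc}\Lc^{a,p}\varphi\;m(da).
\]
The $m$-continuity sets form an algebra generating the Borel sets. So $\Uc$ is dense in measure among Borel maps, and $\Hc\varphi=\sup_{p\in\Uc}\Lc^p\varphi$.

\begin{Lemma}\label{le:ito}
Let $0\le s<t\le T$, let $\pi^n$ be strategies, and let $\Upsilon^n$ be $\Gc^n_s$-measurable random vectors. Let $v(y,u,x)$ be bounded and Borel, and smooth in $(u,x)$ with each derivative bounded. Then
\begin{equation}\label{eq:ito}
\E\big[v(\Upsilon^n,t,\Xi^n_t)-v(\Upsilon^n,s,\Xi^n_s)\big]\le\E\int_s^t(\partial_uv+\Hc v)(\Upsilon^n,u,\Xi^n_u)\,du+o(1).
\end{equation}
If $\pi^n=p(a^n)$ on $(s,t]$ for some $p\in\Uc$, then equality holds with $\Lc^p$ in place of $\Hc$.
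\end{Lemma}

\begin{proof}
We first check that the operators $\Hc$ and $\Lc^p$ built with $m_n$ converge to those built with $m$, uniformly in $x$ and in $\varphi$ in a bounded subset of $C^3_b$. By translation and the Arzel\`a--Ascoli theorem, it suffices to consider $x=0$ and a sequence $\varphi^n\to\varphi$ in $C^2_{loc}$. The integrand of the jump term, divided by $|e|^2$, is bounded and is continuous off $0$. Hence $\Lc^{a_n,p_n}\varphi^n(0)\to\Lc^{a,p}\varphi(0)$ whenever $a_n\to a\in\S^\circ$ and $p_n\to p$. The extended continuous mapping theorem gives the claim.

By It\^o's formula \cite[II.2.42]{JS}, the left-hand side of \eqref{eq:ito} equals
\[
\E\int_s^t\partial_uv(\Upsilon^n,u,\Xi^n_u)\,du+\E\int_{(s,t]}\Lc^{a^n_u,\pi^n_u}v(\Upsilon^n,u,\Xi^n_{u-})\,dA^n_u ,
\]
the local martingale being dominated by $C(1+A^n_T)$. Let $g(y,u,x,a)$ be $\max_p\Lc^{a,p}v$ in the first case and $\Lc^{a,p(a)}v$ in the second. It is bounded, and uniformly Lipschitz in $(u,x)$.

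The cells not contained in $(s+3\delta_n,t]$ contribute $O(\delta_n)$. On the other cells, Lemma \ref{le:freeze} lets us replace $(u,\Xi^n_{u-})$ by $(\underline u,\Xi^n_{\underline u})$. For $u\in I_k$ we have $\Gc^n_{\underline u}\subset\sigma(\xi_j,\,j\le k-2)$, up to null sets. So Lemma \ref{le:local} gives
\[
\E\int_{I_k}g(\Upsilon^n,\underline u,\Xi^n_{\underline u},a^n_u)\,dA^n_u=\E\int_{I_k}\int_\S g(\Upsilon^n,\underline u,\Xi^n_{\underline u},a)\,m_n(da)\,du .
\]
We replace $m_n$ by $m$ using the first paragraph. Since $du\le dA^n_u$, Lemma \ref{le:freeze} lets us undo the freezing.
\end{proof}

In the market $m$, both statements of Lemma \ref{le:ito} hold without the error term, directly by It\^o's formula.

\subsection{Convergence of the values}

For $p\in\Uc$, the pair $(L,X^p)$ is a L\'evy process with generator $\Lc^p$. Let $P^p_t$ be its semigroup. For a bounded Lipschitz function $\varphi$, set
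\[
R_t\varphi=\sup_{p\in\Uc}P^p_t\varphi,\qquad Q_t\varphi=\sup_{q\ge1}\ \sup_{h_1+\dots+h_q=t}R_{h_1}\cdots R_{h_q}\varphi .
\]
These operators are monotone, contract the sup norm and commute with translations. So they preserve Lipschitz constants, including those in a parameter.

Since $R_{h+h'}\le R_hR_{h'}$, the family defining $Q_t\varphi$ is directed. Being equicontinuous, it increases to $Q_t\varphi$ locally uniformly along a sequence of partitions. As $R_h$ commutes with increasing limits, $Q_{h+t}=Q_hQ_t$.

For smooth $\varphi$ we have $\|R_h\varphi-\varphi\|_\infty\le Ch(\|\nabla\varphi\|_\infty+\|\nabla^2\varphi\|_\infty)$, and the same bound holds for $Q_h$ by telescoping. Mollifying at scale $\sqrt h$ then gives $\|Q_h\varphi-\varphi\|_\infty\le C\operatorname{Lip}(\varphi)\sqrt h$ for $h\le1$.

\begin{Proposition}\label{pr:step}
Let $0\le s<t\le T$, let $\pi^n$ be strategies, and let $(\Upsilon^n)$ be a tight sequence of $\Gc^n_s$-measurable vectors. For a bounded Lipschitz function $\varphi(y,x)$, with $Q$ acting on $x$, set
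\[
\Delta_n=\E\big[\varphi(\Upsilon^n,\Xi^n_t)-Q_{t-s}\varphi(\Upsilon^n,\Xi^n_s)\big].
\]
(i) We have $\limsup_n\Delta_n\le0$.

\noindent(ii) For each $\eps>0$, the strategies can be changed on $(s,t]$ so that $\liminf_n\Delta_n\ge-\eps$.

\noindent The same statements hold in the market $m$, without the limits.
\end{Proposition}

\begin{proof}
(i) Let $v$ be the convolution of $(u,x)\mapsto Q_{t-u}\varphi(y,x)$ with a smooth probability density supported in $(0,\eps)\times\{|x|<\eps\}$. It is smooth for $u\le t$, and within $C\sqrt\eps$ of the original function. The inequality $Q_{t-u}\varphi\ge P^p_hQ_{t-u-h}\varphi$ survives convolution, because $P^p_h$ is linear and commutes with translations. Thus $v(y,u,\cdot)\ge P^p_hv(y,u+h,\cdot)$. Letting $h\to0$ and maximizing over $p\in\Uc$ gives $\partial_uv+\Hc v\le0$. We apply Lemma \ref{le:ito} and let $\eps\to0$.

(ii) Since $(\Upsilon^n,\Xi^n_s)$ is tight, we may replace $Q_{t-s}$ by some $R_{h_1}\cdots R_{h_q}$. Treating the subintervals in turn, we may take $q=1$. We may also mollify $\varphi$ in $x$. Given a compact set, equicontinuity provides a finite Borel partition $(O_i)$ of the $(y,x)$-space and maps $p_i\in\Uc$ such that $P^{p_i}_{t-s}\varphi\ge R_{t-s}\varphi-\eps$ on the part of $O_i$ inside this compact set.

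On the event $\{(\Upsilon^n,\Xi^n_s)\in O_i\}$, use the strategy $p_i(a^n)$. Apply the equality case of Lemma \ref{le:ito} to $P^{p_i}_{t-u}\varphi$ multiplied by the indicator of this event. This function solves $\partial_uv+\Lc^{p_i}v=0$. Summing over $i$, and taking the compact set large, gives the claim.

The same proofs apply in the market $m$.
\end{proof}

\begin{Theorem}\label{th:conv}
Every regular sequence $(\G^n)$ has a subsequence along which $m_n$ converges weakly to a disintegration $m$. Along any such subsequence,
\[
V_{\G^n}(\Phi)\longrightarrow V_m(\Phi)
\]
for every compact set $\Kc\ni0$ and every criterion $\Phi$.
\end{Theorem}

\begin{proof}
The first claim is Lemma \ref{le:local}. Consider first a functional $\varphi_q(\Xi_{t_1},\dots,\Xi_{t_q})$, with $\varphi_q$ bounded and Lipschitz and $0=t_0<\dots<t_q\le T$. With $x_0=0$, define backwards
\[
\varphi_{j-1}(x_1,\dots,x_{j-1})=\big[Q_{t_j-t_{j-1}}\varphi_j(x_1,\dots,x_{j-1},\cdot)\big](x_{j-1}).
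\]
Apply Proposition \ref{pr:step} on the successive intervals. It shows that the values in $\G^n$ converge to the number $\varphi_0$, and that the value in the market $m$ is $\varphi_0$.

Now let $\Phi$ be a criterion and $\eps>0$. Choose a compact set $\mathcal Y\subset\D$ that contains every gain process, in each $\G^n$ and in the market $m$, with probability at least $1-\eps$. The map $\ell\mapsto\Phi(\ell,\cdot)|_{\mathcal Y}$ is bounded and Borel, with values in the separable space $C(\mathcal Y)$. Under the law of $L$, it is therefore approximated in $L^1$ by finite sums $\sum_if_i(\ell)g_i$. Here each $f_i$ is a bounded Lipschitz function of finitely many coordinates, and each $g_i$ is bounded and Lipschitz on $\D$ for the Skorokhod distance.

The step approximation $x^h$ of $x$ on a grid of mesh $h$ converges to $x$ for this distance, uniformly on $\mathcal Y$ \cite[Section 12]{Bil}. Truncate $\sum_if_i(\ell)g_i(x^h)$ at $\pm\|\Phi\|_\infty$. This is a functional of the first type. Its expectation is within $C\eps$ of that of $\Phi$, uniformly over all these markets and strategies.
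\end{proof}

\subsection{Exponential utility and related BSDEJ}

Let $\lambda>0$, let $F$ be a bounded Borel function of $(L_t)_{t\le T}$, and set $\Phi_F(\ell,x)=-\exp(-\lambda(x_T-F(\ell)))$. With $h_\lambda(x)=(\exp(\lambda x)-1-\lambda x)/\lambda$, define for $z\in\R^d$ and $u\in L^2(\nu)\cap L^\infty(\nu)$
\begin{equation}\label{eq:driver}
f_m(z,u)=\int_\S\min_{p\in\Kc}\Big\{\frac{\lambda\tau(a)}2(p-z)\cdot\Sigma(p-z)-p\cdot\beta(a)+\int_Eh_\lambda\big(u(e)-p\cdot e\big)\rho(a,de)\Big\}m(da).
\end{equation}

\begin{Theorem}\label{th:exp}
For every disintegration $m$, the BSDE
\begin{equation}\label{eq:bsde}
Y_t=F+\int_t^Tf_m(Z_s,U_s)\,ds-\int_t^TZ_s\cdot dW_s-\int_t^T\int_EU_s(e)\,\tilde N(ds,de)
\end{equation}
has a solution in the filtration of $L$, with $Y,U$ bounded and square-integrable martingale parts. The process $Y$ is unique in this class. If $(\G^n)$ is regular and $m_n\to m$, then
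\[
\lim_nV_{\G^n}(\Phi_F)=V_m(\Phi_F)=-\exp(\lambda Y_0).
\]
\end{Theorem}

\begin{proof}
\emph{Step 1.} For $(y,z,v)\in\R\times\R^d\times L^2(\nu)$, let $g=\int\min_{p\in\Kc}g^{a,p}\,m(da)$, where
\[
g^{a,p}(y,z,v)=\lambda y\Big(\frac{\lambda\tau}2p\cdot\Sigma p-p\cdot\beta+\int h_\lambda(-p\cdot e)\rho(de)\Big)-\lambda\tau\,p\cdot\Sigma z+\int v(e)\big(\exp(-\lambda p\cdot e)-1\big)\rho(de).
\]
Since $\Kc$ is compact and $\int\rho(a,\cdot)m(da)=\nu$, the driver $g$ is globally Lipschitz in $(y,\Sigma^{1/2}z,v)$. A BSDE with jumps having a Lipschitz driver and a square-integrable terminal value has a unique square-integrable solution \cite{BBP}. Let $(\hat Y,\hat Z,\hat U)$ be the solution with driver $g$ and terminal value $\exp(\lambda F)$.

We use the martingale optimality principle \cite{HIM}. In the market $m$, the process $\exp(-\lambda X^p)\hat Y$ has drift rate
\[
\exp(-\lambda X^p_t)\Big(\int g^{a,p_t(a)}m(da)-g\Big)(\hat Y_{t-},\hat Z_t,\hat U_t)\ge0 ,
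\]
and its supremum is integrable by \eqref{eq:expmom}. So it is a submartingale. It is a martingale for a measurable selection $p^*$ of the minimizers. Hence $V_m(\Phi_F)=-\hat Y_0$.

Taking $p=0$ bounds $\hat Y$ from above. Taking $p=p^*$ and using Jensen's inequality bounds it away from zero. The same bounds then hold a.e.\ for $\hat Y_-+\hat U$. Set
\[
Y=\frac1\lambda\log\hat Y,\qquad Z=\frac{\hat Z}{\lambda\hat Y_-},\qquad U=\frac1\lambda\log\Big(1+\frac{\hat U}{\hat Y_-}\Big).
\]
It\^o's formula gives \eqref{eq:bsde}, because
\[
h_\lambda(x+x')=h_\lambda(x)+h_\lambda(x')+(\exp(\lambda x)-1)(\exp(\lambda x')-1)/\lambda .
\]
The change of variables is reversible, which gives uniqueness.

\emph{Step 2.} For $c>0$, $\Phi_F\vee(-c)$ is a criterion. Apply Theorem \ref{th:conv} and let $c\to\infty$, using \eqref{eq:expmom}. This gives $\limsup_nV_{\G^n}(\Phi_F)\le V_m(\Phi_F)$.

For the converse, let $C_0$ bound $|p\cdot e|$ on $\Kc\times E$. For $q>1$ set $c=\exp(\lambda(q+C_0+\|F\|_\infty))$. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,-q]$ and to $0$ on $[1-q,\infty)$. Then
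\[
\Phi=\big(\Phi_F\vee(-c)\big)-c\,\chi\big(\inf_{t\le T}x_t\big)
\]
is a criterion. Stop a strategy $\pi$ when its gain first falls to $-q$ or below. The utility of the stopped strategy is at least $\Phi(L,X^\pi)$ on every path. Therefore
\[
\liminf_nV_{\G^n}(\Phi_F)\ge V_m(\Phi)\ge V_m(\Phi_F)-c\,\sup_p\P\Big(\inf_{t\le T}X^p_t<1-q\Big).
\]
The last term vanishes as $q\to\infty$, by \eqref{eq:expmom} with exponent $2\lambda$.
\end{proof}

\section{Identification of the limits}\label{s5}
\subsection{Attainable disintegrations}

The constant portfolios whose return has finite variation form the linear space
\[
\Vc=\Big\{v\in\R^d:\ \Sigma v=0,\ \int|v\cdot e|\,\nu(de)<\infty\Big\}.
\]
Let $\Pi$ be the orthogonal projection on $\Vc$. Let $b(c)=\Pi\beta-\int\Pi e\,\rho(de)$ be the drift of these portfolios between jumps.

\begin{Theorem}\label{th:range}
A disintegration $m$ is the weak limit of $(m_n)$ for some regular sequence if and only if
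\begin{equation}\label{eq:cons}
b(a)=\tau(a)\,b(c_*)\quad\text{for $m$-a.e. }a .
\end{equation}
The insiders can then be chosen to receive only one finitely-valued signal, at the start of each cell.
\end{Theorem}

Condition \eqref{eq:cons} is void when $\Sigma$ is invertible. In the market of \cite{ADK}, it only concerns the coordinate that is not traded.

\begin{proof}
\emph{Necessity.} We have $\Pi L_t=b(c_*)t+\sum_{s\le t}\Pi\Delta L_s$. Compensating in $\G^n$ shows that $m_n$ satisfies \eqref{eq:cons}. Let $\chi_r:E\to[0,1]$ be continuous, zero near $0$, and equal to one for $|e|\ge r$. Then
\[
\int_\S\Big|\Pi\beta-\tau\,b(c_*)-\int\chi_r(e)\Pi e\,\rho(de)\Big|\,dm_n\le\int_{|e|\le r}|\Pi e|\,\nu(de).
\]
The integrand is continuous on $\S$. We let $n\to\infty$ and then $r\to0$.

\emph{Sufficiency, Step 1: reduction to elementary families.} Call a finite family $(c_j)_{j\le J}$ \emph{elementary} if
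\[
c_j=\Big(\tau_j,\ \tau_j\kappa+\Sigma\theta_j+\int e\,(y_j(e)-\tau_j)\,\nu(de),\ |e|^2y_j\nu\Big),
\]
where $\tau_j>0$, $y_j\ge0$, $\sum_j\tau_j=\sum_jy_j=1$, $\sum_j\theta_j=0$, and $y_j=\tau_j$ on some ball $\{|e|\le r_0\}$ with $r_0>0$. We show that the disintegrations defined by such families through \eqref{eq:family} approximate $m$.

The topology of the compact convex set $\{|c|\le1\}$ is induced by a norm. Partition $\S$ into finitely many Borel sets $\S_j$ of small diameter for this norm, and set $c_j=\int_{\S_j}a\,m(da)$. By uniform continuity, $\sum_j\psi(c_j)$ is close to $\int\psi\,dm$ for continuous $\psi$. Replacing $c_j$ by $(1-\eps)c_j+\eps c_*/J$, we may assume $\tau_j>0$. We still have $b(c_j)=\tau_jb(c_*)$. Let $y_j=d\rho_j/d\nu$ and
\[
v_j=\beta_j-\tau_j\kappa-\int_{|e|>r}e\,(y_j-\tau_j)\,d\nu .
\]
Then $\sum_jv_j=0$, and $\Pi v_j=\int_{|e|\le r}\Pi e\,(y_j-\tau_j)\,d\nu\to0$ as $r\to0$.

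Consider the vectors $\Sigma\theta+\int e\,u(e)\nu(de)$, where $\theta\in\R^d$, $|u|\le\min_j\tau_j/J$, and $u$ vanishes near $0$ and for $|e|>r$. They form a convex set containing $0$, whose support function is $+\infty$ outside $\Vc$. Its closure therefore contains $\Vc^\perp$. For $j<J$, choose $(\theta_j,u_j)$ giving a vector within $r$ of $v_j-\Pi v_j$. Set $(\theta_J,u_J)=-\sum_{j<J}(\theta_j,u_j)$, and replace $y_j$ by $\tau_j+u_j$ on $\{|e|\le r\}$. These data define an elementary family, which converges to $(c_j)$ as $r\to0$.

\emph{Step 2: construction of the signal.} Fix an elementary family. Let $\zeta$ be the first time at which $|W|\ge\delta^{1/4}$ or $L$ has a jump larger than $r_0$. On $[0,\delta]$, define martingales $q^j$ by $q^j_0=\tau_j$ and
\[
dq^j_s=\ind_{s\le\zeta}\Big(\theta_j\cdot dW_s+\int_{|e|>r_0}\big(y_j(e)-q^j_{s-}\big)\tilde N(ds,de)\Big).
\]
Their sum is $1$. By Gronwall's lemma, $|q^j_{s-}-\tau_j|\le C\delta^{1/4}$ for $s\le\zeta$. If a jump $e$ with $|e|>r_0$ occurs at $\zeta$, then $q^j_\zeta=y_j(e)$. So $(q^j_\delta)_j$ is a probability vector when $\delta$ is small.

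Draw a label with these probabilities, using an independent uniform variable, and reveal it at the start of the cell. Repeat this in every cell, with $\xi_k$ made of the increments of $L$ and the uniform variable. We obtain a $\delta$-local filtration $\G$, and the law of $L$ is untouched.

Given the label $j$, the returns on the cell have density process $q^j/\tau_j$. By Girsanov's theorem \cite[III.3.24]{JS}, the characteristics per unit of time are $c_*$ after $\zeta$. For $s\le\zeta$ they are
\[
\Big(1,\ \kappa+\frac{\Sigma\theta_j}{q^j_{s-}}+\int_{|e|>r_0}e\Big(\frac{y_j}{q^j_{s-}}-1\Big)d\nu,\ |e|^2\Big(\ind_{|e|\le r_0}+\frac{y_j}{q^j_{s-}}\ind_{|e|>r_0}\Big)\nu\Big)=\frac{c_j}{\tau_j}+O(\delta^{1/4}).
\]
The label $j$ has probability $\tau_j$, and $\P(\zeta<\delta)\to0$. Hence $\int\psi\,dm_\G\to\sum_j\psi(c_j)$ for continuous $\psi$, as $\delta\to0$. Moreover $|B^r|_\delta\le C\delta/r$, with $C$ depending only on the family.

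Now take elementary families converging to $m$, with constants $C_n$. Choose $\delta_n\to0$ so small that $m_n\to m$ and $C_n^2\delta_n\to0$. The sequence is regular by Proposition \ref{pr:reg}(ii).
\end{proof}

\subsection{Uniqueness of the disintegration}

\begin{Theorem}\label{th:uniq}
Let $d=1$, $\Sigma>0$ and $\Kc\ne\{0\}$. If $V_m(\Phi)=V_{m'}(\Phi)$ for all criteria $\Phi$, then $m=m'$. Consequently, the values of a regular sequence converge for all criteria if and only if $(m_n)$ converges.
\end{Theorem}

\begin{proof}
The equality of values extends to the functionals $\varphi(\Xi_h)$ with $\varphi\in C^3_b$ and $h<T$. Indeed, $X_h$ can be replaced by its average over $[h,h+\eps]$, with an error $O(\sqrt\eps)$ uniformly in the strategy. By It\^o's formula, the value of $\varphi(\Xi_h)$ is $\varphi(0)+h\Hc\varphi(0)+o(h)$. So $\Hc\varphi(0)$ is the same for $m$ and $m'$.

Take $\varphi(\ell,x)=x\sum_i\alpha_i\ell^i$ on a large ball, the sum being finite. For $a\in\S^\circ$ we get $\Lc^{a,p}\varphi(0)=p\sum_i\alpha_il_i(a)$. Here $l_0=\beta$, and $l_1,l_2,\dots$ are the moments of order $0,1,\dots$ of the measure obtained by adding to $\bar\rho$ an atom of mass $\tau\Sigma$ at $0$. Now $\max_{p\in\Kc}pl$ is a multiple of $l$ plus a positive multiple of $|l|$. Since $m$ and $m'$ have the same barycenter, the integrals of $|\sum_i\alpha_il_i|$ under them agree.

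We finish with the classical argument for the spectral measure of a Cauchy law. Let $\mathsf n$ be the image of $s^{-2}ds\,m(da)$ on $\R\times\S^\circ$ under $(s,a)\mapsto(s\,l_i(a))_{i\ge0}$. It is symmetric, and
\[
\int\Big(1-\cos\sum_i\alpha_ix_i\Big)\mathsf n(dx)=\pi\int\Big|\sum_i\alpha_il_i\Big|\,dm .
\]
By uniqueness in the L\'evy--Khintchine formula, these integrals determine the finite-dimensional marginals of $\mathsf n$ off the origin. Hence they determine $\mathsf n$ on each set $\{|x_i|>\eps\}$, where it is finite.

The map above is Borel. It is injective on $\{s\ne0,\ l_1>0\}$, since moments determine a measure on $E$. So $m=m'$ on $\{l_1>0\}$. Only the two points $(0,\pm1,0)$ remain, and their masses are determined by $\int\beta\,dm$ and $\int|\beta|\,dm$. The last claim follows from Theorem \ref{th:conv}.
\end{proof}

\subsection{Jump signals}

Give each jump of $L$ an independent uniform mark $z\in[0,1]$. Let $\gamma(e,z)$ be a Borel map into a standard Borel space with a point $0$, meaning that no signal is sent. Let $\mu$ be the image under $\gamma$ of the restriction of $\nu(de)dz$ to $\{\gamma\ne0\}$, and suppose that $\mu$ is $\sigma$-finite. Let $K(g,de)$ be the law of the jump given the signal $g$, and let $\nu_0$ be the L\'evy measure of the unsignalled jumps. As in \cite{BK}, we assume
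\begin{equation}\label{eq:BK}
\int|\hat\eta|\,d\mu<\infty,\qquad\text{where }\hat\eta(g)=\int e\,K(g,de).
\end{equation}
Let $m_\gamma$ be the disintegration given by $\int\psi\,dm_\gamma=\psi(c(0))+\int\psi(c(g))\mu(dg)$, with
\[
c(0)=\Big(1,\ \kappa-\int\hat\eta\,d\mu,\ |e|^2\nu_0\Big),\qquad c(g)=\big(0,\ \hat\eta(g),\ |e|^2K(g,de)\big).
\]

Suppose that $\gamma$ does not depend on $z$. Then $K(g,\cdot)$ is carried by $\{\gamma=g\}$, so the piece $c(g)/|c(g)|$ determines $g$. The market $m_\gamma$ can thus be built in the filtration of $L$, and its gains are
\[
X^p_t=\int_0^tp_s(0)\cdot(\kappa\,ds+dW_s)+\int_0^t\!\int_Ep_s(\gamma(e))\cdot e\,\tilde N(ds,de)+\int_0^t\!\int\big(p_s(g)-p_s(0)\big)\cdot\hat\eta(g)\,\mu(dg)\,ds .
\]
These are the wealth dynamics of \cite[Theorem 2.4]{BK} and \cite[Theorem 3.1]{ADK}. In particular, in the market of \cite{ADK}, $V_{m_\gamma}(\Phi_F)$ is the value $V_{\mathrm{sgn}}(0)$ of that paper. The two terms of its driver correspond to $c(0)$ and to the pieces $c(g)$ in \eqref{eq:driver}.

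\begin{Proposition}\label{pr:look}
Suppose that $\mu$ is $\sigma$-finite and that \eqref{eq:BK} holds. Let $\G^\delta$ be generated by $W$ and the marked jumps up to time $t$, and by the times and values of the signals up to time $t+\delta$. Then $m_{\G^\delta}=m_\gamma$ for every $\delta$, and $(\G^{\delta_n})$ is regular whenever $\delta_n\to0$. Hence $V_{\G^\delta}(\Phi)\to V_{m_\gamma}(\Phi)$ as $\delta\to0$, for every criterion and for $\Phi_F$.
\end{Proposition}

\begin{proof}
The filtration is $\delta$-local once the noise is extended to negative times. Let $(t_i,g_i)$ be the signals. Given all of them, $W$ and the unsignalled jumps keep their law, while the signalled jumps $e_i$ are independent with laws $K(g_i,\cdot)$. Set
\[
B_t=\Big(\kappa-\int\hat\eta\,d\mu\Big)t+\sum_{0<t_i\le t}\hat\eta(g_i).
\]
This process is $\G^\delta$-predictable, and it has integrable variation by \eqref{eq:BK}. Exhaust the signal space by sets of finite $\mu$-measure. This shows that $L-B$ is the sum of $W$, the compensated unsignalled jumps, and the $L^2$-convergent series $\sum_{0<t_i\le t}(e_i-\hat\eta(g_i))$. So $L-B$ is a martingale.

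In the same way, the compensator of $N$ is $dt\,\nu_0(de)$ plus the mass $K(g_i,de)$ at each time $t_i$. Therefore
\[
\int_{I_0}\psi(a_t)\,dA_t=\delta\,\psi(c(0))+\sum_{t_i\in I_0}\psi(c(g_i)),
\]
which gives $m_{\G^\delta}=m_\gamma$. All these filtrations are contained in $\G^T$, so regularity follows from Proposition \ref{pr:reg}(i). We conclude with Theorems \ref{th:conv} and \ref{th:exp}.
\end{proof}

For the converse we assume $\int|e|\,\nu(de)<\infty$, as in \cite{ADK}. Set $b^0(c)=\beta-\int e\,\rho(de)$ and $L^0_t=b^0(c_*)t+W_t$. We call a disintegration $m$ a \emph{jump signal} if there is $a_0\in\S$ such that
\begin{equation}\label{eq:js}
\tau(a)=0\quad\text{and}\quad b^0(a)=0\qquad\text{for $m$-a.e. }a\ne a_0 .
\end{equation}
The gains in the market $m$ are then
\[
X^p_t=\int_0^tp_s(a_0)\cdot dL^0_s+\int_0^t\int_\S\int_Ep_s(a)\cdot e\;\mathbf N(ds,da,de).
\]
The investor holds $p(a_0)$, except at the instant of a jump that carries another label. This is the model of \cite{BK,ADK}, with two relaxations: the label may be a random function of the jump, and its intensity need not be $\sigma$-finite.

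\begin{Theorem}\label{th:mono}
Suppose that $\int|e|\,\nu(de)<\infty$.

(i) Let $\G^1\supset\G^2\supset\cdots$ be $\delta_n$-local filtrations with $\delta_n\to0$. Suppose that $L$ is a $\G^1$-semimartingale whose drift has integrable variation on $[0,T]$. Then $(\G^n)$ is regular, and the whole sequence $(m_n)$ converges to a jump signal.

(ii) Every jump signal is obtained in this way.
\end{Theorem}

\begin{proof}
(i) Regularity follows from Stricker's theorem and Proposition \ref{pr:reg}(i).

\emph{Step 1: convergence.} Let $\Pc^n$ be the $\G^n$-predictable $\sigma$-field on $\Omega\times(0,T]$, and let $\Pc^\infty=\bigcap_n\Pc^n$. Consider the finite measure $\Lambda=\P\otimes dA^1$. For $n\le\infty$, let $c^n$ be the conditional barycenter of $a^1$ given $\Pc^n$ under $\Lambda$. It takes values in the compact convex set $\{|c|\le1\}$.

The $\G^n$-characteristics are the dual predictable projections of the $\G^1$-characteristics. So $\E\int_0^TH a^n\,dA^n=\Lambda(Hc^n)$ for all bounded scalar $\Pc^n$-measurable $H$. Hence $\P\otimes dA^n=|c^n|\Lambda$ on $\Pc^n$, and $a^n=c^n/|c^n|$. By reverse martingale convergence, $c^n\to c^\infty$ $\Lambda$-a.e. For continuous $\psi$,
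\[
T\int\psi\,dm_n+O(\delta_n)=\Lambda(\psi(c^n))\longrightarrow\Lambda(\psi(c^\infty)).
\]
Thus $m_n\to m$, where $T\int\psi\,dm=\Lambda(\psi(c^\infty))$ for all Borel $\psi\ge0$.

\emph{Step 2: a single piece carries time.} We have $\P\otimes dt=\tau(a^1)\Lambda$, and this measure equals $\tau(c^\infty)\Lambda$ on $\Pc^\infty$. So $\P\otimes dt$-a.e.\ we have $c^\infty\ne0$ and $a^n\to a^\infty:=c^\infty/|c^\infty|$. Moreover, $a^\infty$ has law $\tau m$ under $\P\otimes dt/T$.

Let $\psi$ be continuous on $\S$ and let $I\subset[0,T]$ be an interval. By Lemma \ref{le:local}, $\int_I\psi(a^n_t)\,dt$ is a sum of $2$-dependent terms of size $O(\delta_n)$. Its variance is $O(\delta_n)$, and its mean tends to $|I|\int\psi\tau\,dm$. Hence $\int_I\psi(a^\infty_t)\,dt=|I|\int\psi\tau\,dm$ a.s. So $\psi(a^\infty)$ is a.e.\ constant for every $\psi$, and $\tau m$ is the Dirac mass at some $a_0$.

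\emph{Step 3: the other pieces have no drift between jumps.} With the convention $0/0=0$, let
\[
H=\ind_{\tau(c^\infty)=0}\,\frac{b^0(c^\infty)}{|b^0(c^\infty)|},\qquad \Gamma=H\bullet L^0 .
\]
The process $H$ is predictable for every $\G^n$, so $\Gamma$ is adapted to $\G^\infty=\bigcap_n\G^n$. Also $H=0$ $\P\otimes dt$-a.e., so $\Gamma$ has no martingale part in $\G^1$. Thus $\Gamma=\int_0^\cdot H\cdot b^0(a^1)\,dA^1$ is continuous, of finite variation, and singular with respect to $dt$.

Let $O$ be the zero set of the $\G^\infty$-predictable density of $dt$ with respect to $dt+d|\Gamma|$ \cite[I.3.13]{JS}. It is $\P\otimes dt$-null and carries $d\Gamma$. Since $\Gc^n_t$ is independent of the increments of $L$ after $t+2\delta_n$, the process $W$ is a $\G^\infty$-Brownian motion. Hence $\ind_O\bullet L^0=0$ in $\G^\infty$, and so also in $\G^1$. It follows that $\Gamma=\ind_O\bullet\Gamma=H\bullet(\ind_O\bullet L^0)=0$.

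The map $b^0$ is linear, and $\int|e|\,\rho(a^1,de)$ is $\Lambda$-integrable. Therefore
\[
0=\E\Gamma_T=\Lambda\big(H\cdot b^0(c^\infty)\big)=T\int_{\{\tau=0\}}|b^0|\,dm .
\]
Together with Step 2, this proves \eqref{eq:js}.

(ii) Disintegrate $m(da)\rho(a,de)$ with respect to its marginal $\nu$. The label of a jump $e$ can then be written as a Borel function $\alpha(e,z)$ of the jump and a uniform mark. Let $\gamma_n=0$ if $\alpha=a_0$, and $\gamma_n=(\alpha,\,e\ind_{|e|\le1/n})$ otherwise. Its intensity is $\sigma$-finite, \eqref{eq:BK} holds, and $\gamma_{n+1}$ is a function of $\gamma_n$.

The filtrations of Proposition \ref{pr:look}, with signal $\gamma_n$ and look-ahead $T/n$, therefore decrease and satisfy the assumptions of (i). For continuous $\psi$,
\[
\int\psi\,dm_{\gamma_n}=m(\{a_0\})\psi(a_0)+\int_{a\ne a_0}\psi(a^{(n)})\,m(da)+O\Big(\int_{|e|\le1/n}|e|\,\nu(de)\Big),
\]
where $a^{(n)}=(0,\int_{|e|>1/n}e\,\rho(a,de),\ind_{|e|>1/n}\bar\rho(a,de))$. By \eqref{eq:js}, $a^{(n)}\to a$ for $m$-a.e.\ $a\ne a_0$. Dominated convergence gives $m_{\gamma_n}\to m$.
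\end{proof}

\section{Illustration}\label{s6}

In both examples $L=W$ is a standard real Brownian motion and $\Kc=[-1,1]$. The only jump signal is then the trivial one.

\subsection{A limit which is not a jump signal}

At the start of each cell, the insider observes the increment of $W$ over the cell plus an independent centered Gaussian noise $\eps_k$ of fixed variance $v>0$. At time $k\delta+s$, her drift rate is
\[
\frac{W_{(k+1)\delta}-W_{k\delta+s}+\eps_k}{\delta-s+v},
\]
a centered Gaussian variable of variance $1/(\delta-s+v)$. Any sequence $\delta_n\to0$ is regular by Proposition \ref{pr:reg}(iii). The limit is given by the family $(1,\theta,0)$, where $\theta$ has law $\mathcal N(0,1/v)$. For $F=0$, Theorem \ref{th:exp} gives the certainty equivalent
\[
-Y_0=T\,\E\Big[\max_{|p|\le1}\Big(p\theta-\frac\lambda2p^2\Big)\Big]>0 .
\]
So information with vanishing look-ahead can keep a positive value in a market without jumps.

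\subsection{A sequence which is not regular}

Independently in each cell, with probability $\delta$, the insider is told the signs of the increments of $W$ over $\lceil1/\delta\rceil$ equal subintervals. Suppose that she follows these signs and holds nothing in the other cells. By the law of large numbers, each informed cell earns an amount tending to $\sqrt{2/\pi}$. Her terminal gain converges in law to $\sqrt{2/\pi}$ times a Poisson variable of mean $T$.

In any market $m$, on the other hand, $\P(X^p_T>x)\le\exp(-(x-C)^2/2T)$ for $x\ge C$, with $C$ depending only on $m$ and $T$. A Poisson tail is eventually larger than this. So no subsequence of the values converges to some $V_m$ for all criteria, and Theorem \ref{th:conv} fails without regularity.

\appendix
\section{Criteria for regularity}

\begin{Proposition}\label{pr:reg}
(i) If $L$ is a $\G$-semimartingale and $\E|B|_T<\infty$, then $\{H\bullet L:H\ \G\text{-predictable},\ |H|\le1\}$ is tight, with uniformly integrable terminal values.

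Now let $\G^n$ be $\delta_n$-local filtrations with $\delta_n\to0$. The sequence is regular in each of the following cases.

(ii) $L$ is a semimartingale in each $\G^n$, $\sup_n\delta_n^{-1}\E|B^n|_{\delta_n}<\infty$, and
\[
\eta_r:=\limsup_n\delta_n^{-1}\E\big[|B^{n,r}|^2_{\delta_n}\big]\longrightarrow0\quad\text{as }r\to0 .
\]

(iii) $\int|e|\,\nu(de)<\infty$, and $W-\int_0^\cdot\theta^n_s\,ds$ is a $\G^n$-local martingale for predictable processes $\theta^n$ with $\sup_n\E\int_0^T|\theta^n_s|^2ds<\infty$. The condition on $W$ is void when $\Sigma=0$.
\end{Proposition}

\begin{proof}
Suppose that the jumps larger than $r$ are more than $h$ away from each other and from $\{0,T\}$. For fixed $r$, this has probability tending to one as $h\to0$. Using a partition that contains these jump times, we get
\begin{equation}\label{eq:mod}
\w'(H\bullet L,h)\le\w(H\bullet M^r,2h)+\w(|B^r|,2h).
\end{equation}
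Cover $[0,T]$ by $O(1/h)$ overlapping intervals of length $4h$. By \eqref{eq:four},
\[
\P\big(\w(H\bullet M^r,2h)>\eps\big)\le C\eps^{-4}\big(h+\omega(r)\big).
\]

(i) The last term of \eqref{eq:mod} does not depend on $H$, and its limit as $h\to0$ is at most $r$. Let $h\to0$ and then $r\to0$. This gives the modulus condition of the tightness criterion \cite[Theorem 13.2]{Bil}. The bound $\sup|H\bullet L|\le\sup|H\bullet M|+|B|_T$ gives the other condition, and also the uniform integrability.

(ii) By (i), finitely many indices can be ignored. The variation of $B^{n,r}$ over an interval of length $h$ is bounded by a sum of at most $h/\delta_n+2$ identically distributed, $2$-dependent variables. The upper limit of its second moment is therefore at most $C_rh^2+Ch\eta_r$. It follows that
\[
\limsup_n\P\big(\w(|B^{n,r}|,2h)>\eps\big)\le\eps^{-2}(C_rh+C\eta_r).
\]
In \eqref{eq:mod} we let $n\to\infty$, then $h\to0$, then $r\to0$. Finally, fix $r$ with $\eta_r<\infty$. The same moment bound shows that $\sup|H\bullet L|$ is bounded in $L^2$ for large $n$.

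(iii) Here $L$ is a semimartingale in each $\G^n$, and
\[
B^{n,r}_t=\int_0^t\big(\theta^n_s+b^0(c_*)\big)ds+\int_0^t\int_{|e|\le r}e\,\nu^{\G^n}(ds,de).
\]
By Lemma \ref{le:local}, $\E\int_0^{\delta_n}|\theta^n_s|^2ds\le C\delta_n$. Hence $\E|B^n|_{\delta_n}\le C\delta_n$. By the Cauchy--Schwarz inequality and \eqref{eq:comp}, $\E[|B^{n,r}|^2_{\delta_n}]\le C(\delta_n^2+\delta_n\omega(r))$. So (ii) applies.
\end{proof}

\end{document}
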